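# On short proofs of hardness for learning under symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiani, Le, Lawrence, Jegelka and Weber showed that symmetry does not make shallow neural networks easy to learn. Their main result consists of three exponential statistical query lower bounds: two for graph neural networks, and one for networks averaged over a permutation group of polynomial order. We give short proofs of all three, for the same architectures and hard functions. The bound in the number of nodes follows from an exact product formula. The bound in the feature dimension follows by treating a whole message passing channel as one neuron. For group averaging, we place the weights on a set of coordinates on which every group element either acts trivially or moves a constant fraction of the points. The only nonelementary inputs are the Gaussian noise stability formula and concentration on the sphere. Each bound also comes out slightly stronger than the original.

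## 1 Introduction

Graph neural networks (GNNs) and convolutional networks (CNNs) have a symmetry built into them, which can reduce the amount of data they need. One might hope that it also removes the computational obstacles known for fully connected networks. Kiani, Le, Lawrence, Jegelka and Weber [KLLJW24] showed that it does not. Shallow invariant networks remain exponentially hard in the correlational statistical query (CSQ) model, a standard abstraction of gradient descent on the square loss.

Their hard functions are easy to describe, but the analysis is long and differs for each architecture.

**Our contributions.** This paper addresses the following question.

**Question.** *How much of an invariant architecture must be analyzed in order to prove that it is hard to learn?*

Very little is needed. We prove the three main lower bounds of [KLLJW24], their Theorems 3, 4 and 7, without using any lemma of that paper or any earlier hardness theorem. The table shows what is replaced.

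| Lower bound | Argument in [KLLJW24] | Argument here |
|---|---|---|
| GNNs, number of nodes (their Theorem 3, our Theorem 5) | Concentration of the degree counts, successive conditioning on them, and a theorem on pairwise independent families | The correlation of two targets is exactly $(1-2p)^n$ for an explicit $p$ |
| GNNs, feature dimension (their Theorem 4, our Theorem 6) | A system of graph-invariant Hermite polynomials, with its orthogonality relations and higher derivatives | One identity for an arbitrary channel, in which the graph plays no role |
| Group averaging (Theorem 7 in both papers) | A case split on group elements, followed by a positivity analysis of tensor powers | An extremal choice of support that removes the difficult case |

The shorter proofs also give more. The first bound has exponent $\Omega(\sqrt n)$. The second is uniform in the number of nodes. The third needs only logarithmic width instead of linear width, and an optional refinement brings this down to a constant. We do not revisit the other results of [KLLJW24], such as the superpolynomial bound for general frames.

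### 1.1 Related work

The closest work is [KLLJW24], from which all three families of hard functions are taken. We know of no later simplification of its proofs. Its two Gaussian families rest on the construction of Diakonikolas, Kane, Kontonis and Zarifis [DKKZ20], who hide an alternating sum of neurons in a random plane. Our Lemma 2 is their correlation estimate for neurons with vector inputs. Our Lemma 4 is a version of the packing lemma in [KLLJW24, App. F.1], with a shorter proof.

We prove Lemma 2 through the moment tensors of the weights, a familiar device for fully connected networks [GLM18, MM19]. Chen et al. [CDGKM23] point out that the low-order moment tensors of the construction in [DKKZ20] vanish. Harmonic analysis for general multi-index models is developed in [BBP23, LM26].

The statistical query (SQ) model is due to Kearns [Kea98]. Lower bounds from nearly orthogonal functions go back to [BFJKMR94], and our Lemma 1 follows Szörényi's argument [Szö09]. Lemma 8 uses the doubling of order along a chain of pointwise stabilizers, as in the classical bound on the base size of a permutation group. We have not seen it used to control a group average.

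## 2 Background and notation

For functions on a probability space, $\langle f,h\rangle=\mathbb E[fh]$ and $\|f\|^2=\langle f,f\rangle$. Vectors and tensors carry the Euclidean norm, and matrices carry the operator norm. We identify permutations with permutation matrices. We write $\mathrm{St}(D)$ for the set of $D\times2$ matrices with orthonormal columns. The input matrix $X$ always has independent standard Gaussian entries.

We use two textbook facts.

**Noise stability** [O'D14, §11.2]. Let $\varphi:\mathbb R^r\to\mathbb R$ be square integrable under the standard Gaussian measure. Let $c_m\ge0$ be the squared norm of its Hermite component of degree $m$. If $y,y'$ are jointly Gaussian standard vectors with $\mathbb E[y'y^\top]=\rho I_r$, then
$$
\mathbb E[\varphi(y)\varphi(y')]=\sum_{m\ge0}c_m\rho^m. \tag{1}
$$

**Concentration on the sphere** [Ver18, Theorem 5.1.4]. There is an absolute constant $c>0$ such that, for $x$ uniform on the unit sphere of $\mathbb R^s$ and any $L$-Lipschitz function $\psi$ on that sphere,
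$$
\mathbb P\big[|\psi(x)-\mathbb E\psi|\ge t\big]\le2\exp(-cst^2/L^2). \tag{2}
$$

### 2.1 SQ learning framework

Let $f$ be the unknown target. A statistical query of tolerance $\tau\in(0,1]$ is a function $q(x,y)\in[-1,1]$. The oracle may answer with any number within $\tau$ of $\mathbb E[q(x,f(x))]$. A correlational query is a function $q(x)\in[-1,1]$, and its answer is within $\tau$ of $\langle q,f\rangle$. Learners may be adaptive, improper and randomized. They must succeed with probability at least $2/3$ for every target and every valid oracle.

For $\pm1$-valued targets, the two models coincide [BF02]. Indeed, $q(x,y)=q_0(x)+yq_1(x)$ with $|q_1|\le1$, and $\mathbb E q_0$ does not depend on the target.

Say that $h$ *fits* a unit vector $f$ if $h\ne0$ and $\langle h,f\rangle\ge\|h\|/2$. For $\pm1$-valued functions, classification error at most $1/4$ implies this. So does $\|h-f\|\le1/2$ for real-valued functions, since then $2\langle h,f\rangle\ge\|h\|^2+3/4\ge\|h\|$.

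**Lemma 1** (Counting queries). *Let $f_1,\dots,f_N$ be unit vectors with $N\ge48$ and $|\langle f_i,f_j\rangle|\le\gamma\le1/8$ for $i\ne j$. Suppose a CSQ learner fits these targets using at most $Q$ queries, all of tolerance at least $\tau$. Then $Q\ge1$, and*
$$
Q\ge\tau^2N/4\qquad\text{if }\tau^2\ge2\gamma .
$$
*In particular, the learner needs $\sqrt N/4$ queries or a query of tolerance below $\sqrt{2\gamma}+N^{-1/4}$.*

The standard proof is included in Appendix A.

## 3 Warm up: networks with an arbitrary channel

Both Gaussian architectures apply a fixed function to $Xw$ for several weight vectors $w$, and then add the results. We never need to look inside that function.

Fix $k\ge1$ and set $w_j=(\cos(\pi j/k),\sin(\pi j/k))^\top$ for $j\in[2k]$. Let $W^*$ be the matrix with columns $w_j$, and let $a^*=((-1)^j)_{j\in[2k]}$. A *channel* is any function $\varphi:\mathbb R^r\to\mathbb R$ that is square integrable under the Gaussian measure. For $B\in\mathrm{St}(D)$ and $X\in\mathbb R^{r\times D}$, define
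$$
F_B(X)=\sum_{j=1}^{2k}(-1)^j\varphi(XBw_j).
$$

**Lemma 2** (Correlation of two planes). *The norm $\nu=\|F_B\|$ does not depend on $B$, and for all $B,C\in\mathrm{St}(D)$,*
$$
|\langle F_B,F_C\rangle|\le\|B^\top C\|^k\,\nu^2 .
$$

*Proof.* Put $M=B^\top C$ and $T_m=\sum_j(-1)^jw_j^{\otimes m}$. The vectors $XBw_i$ and $XCw_j$ are standard Gaussian with cross-covariance $(w_i^\top Mw_j)I_r$. By (1),
$$
\langle F_B,F_C\rangle=\sum_m c_m\sum_{i,j}(-1)^{i+j}(w_i^\top Mw_j)^m=\sum_m c_m\langle T_m,M^{\otimes m}T_m\rangle. \tag{3}
$$
Taking $C=B$ gives $\nu^2=\sum_mc_m\|T_m\|^2$.

As a function of $j$, each entry of $w_j^{\otimes m}$ is a linear combination of the exponentials $e^{\mathrm i\pi\ell j/k}$ with $|\ell|\le m$. The geometric sum $\sum_j(-1)^je^{\mathrm i\pi\ell j/k}$ vanishes unless $\ell\equiv k\pmod{2k}$. Hence $T_m=0$ for $m<k$. For $m\ge k$ we have $\|M^{\otimes m}\|=\|M\|^m\le\|M\|^k$, since $\|M\|\le1$. Substituting in (3) proves the claim. ∎

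**Remark 3** (Nonvanishing). The hard functions are normalized, so they are defined only when $\nu>0$, as [KLLJW24] also requires. This holds exactly when $\varphi(y)+(-1)^k\varphi(-y)$ is not almost everywhere a polynomial of degree less than $k$ (Appendix B). For $\varphi(y)=\mathbf 1^\top\mathrm{ReLU}(Ay)$ with $A\ne0$, it holds for every even $k$ and fails for odd $k\ge3$. A ReLU architecture with odd $k\ge 3$ is still hard, because it contains the one with parameter $k-1$.

Next we choose the planes. The group in the following lemma will be trivial until Section 5.

**Lemma 4** (Random planes). *Let $U\subseteq[D]$ have size $s$ exceeding an absolute constant, let $N=\lceil\exp(s^{1/3})\rceil$, and let $G\le S_D$ have order at most $N$. Write $\rho(g)$ for the fraction of points of $U$ fixed by $g$. There are $B_1,\dots,B_N\in\mathrm{St}(D)$, with zero rows outside $U$, such that for all $g\in G$ and $i\ne j$,*
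$$
\|B_i^\top gB_j\|\le s^{-1/4},\qquad\|B_i^\top gB_i-\rho(g)I_2\|\le s^{-1/4}.
$$

*Proof.* Draw the $B_i$ as independent uniformly random orthonormal pairs in $\mathbb R^U$. Each entry of $B_i^\top gB_j$, including for $i=j$, has the form $x^\top gy$ for columns $x,y$.

If $x$ and $y$ are the same column, this is a $2$-Lipschitz function of $x$. Its mean is $\sum_{u\in U}g_{uu}/s=\rho(g)$. Otherwise, condition on $y$. Then $x$ is uniform on the unit sphere of a space of dimension $s$ or $s-1$, and $x^\top gy$ is $1$-Lipschitz with mean $0$.

By (2), each entry is within $s^{-1/4}/2$ of its mean except with probability $e^{-\Omega(\sqrt s)}$. There are at most $4N^3=e^{O(s^{1/3})}$ entries, so some outcome has no exception. Finally, the norm of a $2\times2$ matrix is at most twice its largest entry in absolute value. ∎

## 4 Lower bounds for GNNs

### 4.1 Hardness in the number of nodes

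**Architecture.** The input is a uniformly random adjacency matrix $A\in\{0,1\}^{n\times n}$, and $\deg v=(A\mathbf 1)_v$ is the out-degree of node $v$. The first layer has $O(n)$ pooled channels $\sum_v\mathrm{ReLU}(a_i+b_i\deg v)$. They feed a ReLU network with one hidden layer of width $O(n)$.

**Family of hard functions.** The class $\mathcal H_{ER,n}$ consists of the functions
$$
g_{S,b}(A)=b+\#\{v:\deg v\in S\}\pmod 2,\qquad S\subseteq\{0,\dots,n\},\quad b\in\{0,1\}.
$$
Appendix B checks that the architecture computes them.

**Theorem 5** (SQ hardness of degree parities). *An SQ algorithm that learns $\mathcal H_{ER,n}$ to classification error at most $1/4$ with tolerance $\tau$ needs $\tau^2e^{\Omega(\sqrt n)}$ queries.*

*Proof.* The out-degrees are independent, with common law $p=\mathrm{Bin}(n,1/2)$. Let $J$ be the set of integers in $(n/2,\,n/2+\sqrt n\,]$. By symmetry, $p(J)\le1/2$. By Stirling's formula, there is an absolute $c>0$ such that $p(i)\ge c/\sqrt n$ for all $i\in J$ when $n$ is large.

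Let $\chi_S=(-1)^{g_{S,0}}=\prod_v(-1)^{\mathbb 1[\deg v\in S]}$. For distinct $S,T\subseteq J$, independence gives
$$
\langle\chi_S,\chi_T\rangle=\big(1-2p(S\triangle T)\big)^n\in\big[0,\,e^{-2c\sqrt n}\big].
$$
Apply Lemma 1 with $N=2^{|J|}\ge2^{\sqrt n-1}$ and $\gamma=e^{-2c\sqrt n}$. If $\tau^2\ge2\gamma$, then $Q\ge\tau^2N/4$. Otherwise $Q\ge1>\tau^2/(2\gamma)$. ∎

### 4.2 Hardness in the feature dimension

**Architecture.** Let $\Gamma$ be a graph on $n$ nodes, drawn from any distribution independently of the features $X\in\mathbb R^{n\times d}$. A fixed graph is the case of a point mass. Let $A(\Gamma)$ be its adjacency matrix, its Laplacian, or any other $n\times n$ matrix determined by $\Gamma$. The networks are
$$
(X,\Gamma)\mapsto\mathbf 1^\top\sigma(A(\Gamma)XW)\,a,\qquad W\in\mathbb R^{d\times2k},\quad a\in\mathbb R^{2k}.
$$
We allow any activation $\sigma$ for which each $\varphi_\Gamma(y)=\mathbf 1^\top\sigma(A(\Gamma)y)$ is square integrable.

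**Family of hard functions.** For Gaussian $Y\in\mathbb R^{n\times2}$, let $f(Y,\Gamma)=\mathbf 1^\top\sigma(A(\Gamma)YW^*)\,a^*$, and assume $\|f\|>0$ (see Remark 3). The targets are
$$
g_B(X,\Gamma)=f(XB,\Gamma)/\|f\|,\qquad B\in\mathrm{St}(d).
$$

**Theorem 6** (CSQ hardness of GNNs). *For every $d$ exceeding an absolute constant, there is a set $\mathcal B\subset\mathrm{St}(d)$ of size at least $\exp(d^{1/3})$ such that the following holds for all $n$, $k$ and graph distributions. A CSQ algorithm that learns $\{g_B:B\in\mathcal B\}$ to $L^2$ error at most $1/2$ needs either $\frac14\exp(d^{1/3}/2)$ queries or a query of tolerance below*
$$
\sqrt2\,d^{-k/8}+\exp(-d^{1/3}/4).
$$

*Proof.* Take $\mathcal B$ from Lemma 4, with $U=[d]$ and the trivial group. For each $\Gamma$, the function $f(XB,\Gamma)$ is $F_B(X)$ for the channel $\varphi_\Gamma$. Apply Lemma 2 and average over $\Gamma$. This gives $\|g_B\|=1$ and $|\langle g_B,g_C\rangle|\le d^{-k/4}$ for distinct $B,C\in\mathcal B$. Now apply Lemma 1. ∎

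## 5 CSQ lower bound for CNNs and group averaging

**Architecture.** A group $G\le S_n$ permutes the rows of $X\in\mathbb R^{n\times d}$. The networks are
$$
X\mapsto\frac1{\sqrt{|G|}}\sum_{g\in G}a^\top\sigma(W^\top g^{-1}X)\,\mathbf 1_d,\qquad W\in\mathbb R^{n\times2k},\quad a\in\mathbb R^{2k},
$$
where $\sigma$ is square integrable under the Gaussian measure. The group of cyclic shifts gives a CNN with global pooling.

**Family of hard functions.** For Gaussian $Y\in\mathbb R^{2\times d}$, let $f^*(Y)=(a^*)^\top\sigma((W^*)^\top Y)\,\mathbf 1_d$, and assume $\nu=\|f^*\|>0$. For $B\in\mathrm{St}(n)$, put
$$
\Phi_B(X)=\frac1{\nu\sqrt{|G|}}\sum_{g\in G}f^*(B^\top g^{-1}X).
$$
The targets are the unit vectors $\Phi_B/\|\Phi_B\|$.

**Theorem 7** (CSQ hardness of group averages). *Fix $\alpha\ge1$ and let $n$ be sufficiently large in terms of $\alpha$. Suppose $|G|\le n^\alpha$ and $k\ge4\alpha^2\log_2n$, and let $d$ be arbitrary. There is a set $\mathcal B\subset\mathrm{St}(n)$ of size at least $\exp(n^{1/6})$, with $\|\Phi_B\|^2\ge1/2$ for all $B\in\mathcal B$, such that the following holds. A CSQ algorithm that learns $\{\Phi_B/\|\Phi_B\|:B\in\mathcal B\}$ to $L^2$ error at most $1/2$ needs either $\frac14\exp(n^{1/6}/2)$ queries or a query of tolerance below*
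$$
2\sqrt{|G|}\,n^{-k/16}+\exp(-n^{1/6}/4).
$$

The case of fixed $d$ and $k=\Theta(n)$ gives Theorem 7 of [KLLJW24].

The difficulty is to show that the sum defining $\Phi_B$ does not cancel. A permutation that moves few points, such as a transposition, can have $gB\ne B$ and yet $\|B^\top gB\|=1$. Lemma 2 then gives no decay. We avoid such permutations by choosing the support of $B$. For $U\subseteq[n]$, let $G_U$ be the subgroup of elements that fix every point of $U$.

**Lemma 8** (Choice of support). *If $|G|\le n^\alpha$, there is a set $U\subseteq[n]$ with $|U|\ge\sqrt n$ such that every $g\in G\setminus G_U$ fixes at most $2^{-1/(2\alpha)}|U|$ points of $U$.*

*Proof.* Choose $U$ to maximize $|U|^{2\alpha}|G_U|$. Comparison with $[n]$ gives $|U|^{2\alpha}n^\alpha\ge n^{2\alpha}$, so $|U|\ge\sqrt n$.

Let $g\notin G_U$, and let $V$ be its set of fixed points in $U$. The group $G_V$ contains both $G_U$ and $g$, so $|G_V|\ge2|G_U|$ by Lagrange's theorem. Maximality now gives $2|V|^{2\alpha}\le|U|^{2\alpha}$. ∎

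*Proof of Theorem 7.* Take $U$ from Lemma 8, and then take $\mathcal B$ from Lemma 4. The latter applies because $s\ge\sqrt n$ and $n^\alpha\le\exp(n^{1/6})$. Its error term is $s^{-1/4}\le n^{-1/8}$.

With the channel $\varphi(y)=\mathbf 1_d^\top\sigma(y)$, we have $f^*(B^\top g^{-1}X)=F_{gB}(X^\top)$. The law of $X$ is $G$-invariant, so $\langle F_{gB},F_{g'C}\rangle=\langle F_B,F_{g^{-1}g'C}\rangle$. Therefore
$$
\langle\Phi_B,\Phi_C\rangle=\sum_{g\in G}\frac{\langle F_B,F_{gC}\rangle}{\nu^2}. \tag{4}
$$
By Lemma 2, the term indexed by $g$ has absolute value at most $\|B^\top gC\|^k$.

First let $C=B\in\mathcal B$. If $g\in G_U$, then $gB=B$ and the term equals $1$. For every other $g$,
$$
\|B^\top gB\|^k\le\big(2^{-1/(2\alpha)}+n^{-1/8}\big)^k\le2^{-k/(3\alpha)}\le n^{-4\alpha/3}. \tag{5}
$$
Hence $\|\Phi_B\|^2\ge|G_U|-n^{-\alpha/3}\ge1/2$.

For distinct $B,C\in\mathcal B$, every term of (4) is at most $n^{-k/8}$ in absolute value. The normalized targets therefore have correlations at most $\gamma=2|G|n^{-k/8}\le1/8$ in absolute value. Lemma 1 finishes the proof. ∎

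**Remark 9.** In [KLLJW24, App. F], permutations with many fixed points are handled through the claim that Kronecker products preserve nonnegativity of quadratic forms, even for nonsymmetric matrices. That claim fails in general. The rotation $R$ by $\pi/2$ has $x^\top Rx=0$ for all $x$, but $R\otimes R$ negates $e_1\otimes e_1-e_2\otimes e_2$. The proof above needs no such statement.

## 6 Discussion

Each proof uses one feature of its setting: independence of the out-degrees, the dependence of each channel on $Xw$ alone, or the order of the group. In particular, the proof of Theorem 6 is unchanged if $\varphi_\Gamma$ is replaced by any square integrable channel, such as several rounds of scalar message passing with weights shared across channels. We have not optimized the exponents in Theorems 6 and 7.

## A Proof of Lemma 1

Let $\|q\|\le1$, let $t>0$ satisfy $t^2\ge2\gamma$, and put $I=\{i:|\langle q,f_i\rangle|\ge t\}$. Give each $f_i$ the sign of $\langle q,f_i\rangle$. By Cauchy–Schwarz,
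$$
t^2|I|^2\le\Big\|\sum_{i\in I}\pm f_i\Big\|^2\le|I|+\gamma|I|^2,\qquad\text{so}\qquad|I|\le2/t^2. \tag{6}
$$

Suppose $\tau^2\ge2\gamma$. Consider the oracle that answers $0$ whenever this is valid, and answers exactly otherwise. Fix the learner's random seed and follow the run in which every answer is $0$.

By (6) with $t=\tau$, at most $2Q/\tau^2$ targets cause a departure from this run. On all remaining targets the learner returns the same hypothesis $h$. By (6) with $q=h/\|h\|$ and $t=1/2$, this hypothesis fits at most $8$ targets (and none if $h=0$).

Averaging over the seed gives $2N/3\le2Q/\tau^2+8$. Since $N\ge48$, it follows that $Q\ge\tau^2N/4$. A learner with no queries would violate this bound at $\tau=1$, so $Q\ge1$ always. For the last assertion of the lemma, take $\tau=\sqrt{2\gamma}+N^{-1/4}$. ∎

## B Properties of the hard functions

**Degree parities are GNNs.** For integers $t$ and $i$,
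$$
\mathbb 1[t=i]=\mathrm{ReLU}(t-i+1)-2\,\mathrm{ReLU}(t-i)+\mathrm{ReLU}(t-i-1).
$$
So $z=\#\{v:\deg v\in S\}$ is a linear combination of the $n+3$ channels $\sum_v\mathrm{ReLU}(\deg v-i)$, where $-1\le i\le n+1$. The same identity writes any function of $z\in\{0,\dots,n\}$, including $b+z\bmod2$, with $n+3$ further ReLU units.

**Proof of Remark 3.** Since $w_{j+k}=-w_j$, we have $T_m=(-1)^{m+k}T_m$. Thus $T_m=0$ unless $m\in\{k,k+2,k+4,\dots\}$. For each such $m$, the first entry of $T_m$ is
$$
\sum_{j=1}^{2k}(-1)^j\cos^m(\pi j/k)=\frac{2k}{2^m}\sum_{\ell:\ m-2\ell\,\equiv\,k\ (\mathrm{mod}\ 2k)}\binom m\ell>0.
$$
So $\nu>0$ exactly when $c_m>0$ for some such $m$. The function $\varphi(y)+(-1)^k\varphi(-y)$ is twice the sum of the Hermite components of $\varphi$ whose degree has the parity of $k$. This gives the stated criterion.

For the ReLU channel, this function is $\|Ay\|_1$ when $k$ is even, which is not a polynomial if $A\ne0$. It is the linear function $\mathbf 1^\top Ay$ when $k$ is odd. ∎

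## C Extension to constant width

This refinement is not needed for any statement of [KLLJW24].

**Proposition 10.** *Theorem 7 holds for every $k\ge9\alpha$.*

*Proof.* We still have $\gamma\le2n^{-\alpha/8}\le1/8$, so only the norm bound needs proof. Let $g\notin G_U$ and $\delta=n^{-1/8}$. Write $M=B^\top gB=\rho I_2+E$, where $\rho=\rho(g)\ge0$ and $\|E\|\le\delta$. Expanding the tensor power gives
$$
\langle T_m,M^{\otimes m}T_m\rangle\ge-\beta_m\|T_m\|^2,\qquad\beta_m=(\rho+\delta)^m-2\rho^m.
$$
For $m\ge k$ there are three cases.

- If $m\ge4\alpha^2\log_2n$, then $\beta_m\le n^{-4\alpha/3}$ as in (5).
- If $\rho\ge2m\delta$, then $\beta_m\le(\sqrt e-2)\rho^m\le0$.
- Otherwise, $\beta_m\le(3m\delta)^m\le(12\alpha^2\delta\log_2n)^{9\alpha}=n^{-9\alpha/8+o(1)}$.

By (3), each $g\notin G_U$ therefore contributes at least $-n^{-9\alpha/8+o(1)}$ to (4) when $C=B$. There are at most $n^\alpha$ such elements, so $\|\Phi_B\|^2\ge1-o(1)$. ∎
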